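\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\sA}{\mathbb A}
\newcommand{\sB}{\mathbb B}
\newcommand{\sH}{\mathbb H}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z_2}
\newcommand{\cC}{\mathscr C}
\newcommand{\Proj}{\mathscr P}
\newcommand{\hR}{\widehat R}
\newcommand{\Betw}{\mathrm{Betw}}
\newcommand{\Min}{\mathrm{Min}}

\title{Parities, cuts, and a short proof of four CSP dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

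\begin{document}

\begin{abstract}
We give a short proof of the theorem of Mottet and Pinsker that the CSP dichotomy conjecture holds for first-order reducts of the random tournament, the random graph and the Henson graphs, and for first-order expansions of $(\Q;<)$. One argument, based on the parity of four-cycles, covers the tournament and all the graphs. The rationals are treated through the cuts of tuples. The proof uses no smooth approximations, no model-complete cores, no classification of reducts, and no finite-domain dichotomy beyond the Boolean one. For reducts of the tournament and the graphs that are model-complete cores, we also recover the characterization of bounded width.
\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Constraint Satisfaction Problems}
A \emph{template} is a relational structure $\sA$ with a finite signature. The problem $\CSP(\sA)$ asks whether a finite set of constraints, built from the relations of $\sA$, has a solution in $\sA$. For finite templates it is in P or NP-complete~\cite{Bul17,Zhu20}. Bodirsky and Pinsker have proposed the following extension (see~\cite{BPP21,MP24}).

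\begin{conjecture}\label{conj}
Let the template $\sA$ be a first-order reduct of a countable finitely bounded homogeneous structure. If its polymorphism clone $\Pol(\sA)$ has a uniformly continuous minion homomorphism to the clone $\Proj$ of projections, then $\CSP(\sA)$ is NP-complete. If it has none, then $\CSP(\sA)$ is in P.
\end{conjecture}

The first implication is known~\cite{BOP18}. The task is therefore to produce, for each template, either such a homomorphism or a polynomial-time algorithm.

\subsection{The dichotomy results}
We reprove the main theorem of Mottet and Pinsker~\cite{MP24}. Write $\sH_r$ for the Henson graph, that is, the universal homogeneous $K_r$-free graph.

\begin{theorem}\label{thm:main}
Conjecture~\ref{conj} holds for the first-order reducts of the random tournament, of the random graph and of\/ $\sH_r$ for every $r\geq3$, and for the first-order expansions of\/ $(\Q;<)$.
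\end{theorem}

The tournament case is due to~\cite{MP24}. The other cases were first proved in~\cite{BP15a,BMPP19,BK10a}, and the shortest proofs of them that we know are again those of~\cite{MP24}. For the tournament and the graphs, these pass to a model-complete core and compare three clones of canonical functions by means of smooth approximations and a loop lemma. They then analyse a weakly commutative function case by case, and obtain their algorithm from the finite-domain dichotomy. Our proof needs none of these steps. Its outside ingredients are the classical facts listed in Section~\ref{sect:prelims}, compactness, Ramsey's theorem, and the existence of triangle-free graphs of large chromatic number.

\subsection{Bounded width}
Little extra work yields the algebraic refinements in~\cite{MP24} as well.

\begin{theorem}\label{thm:width}
Let $\sB$ be the random tournament, the random graph or a Henson graph. Let the template $\sA$ be a first-order reduct of\/ $\sB$ and a model-complete core.
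\begin{enumerate}
\item[(i)] Either $\Pol(\sA)$ has a uniformly continuous clone homomorphism to $\Proj$, or it contains a ternary pseudo-cyclic operation that is canonical with respect to $\sB$, but not both.
\item[(ii)] The following are equivalent: $\sA$ has bounded width; $\sA$ has pseudo-WNU polymorphisms of all arities $m\geq3$; $\sA$ has such polymorphisms that are canonical with respect to $\sB$.
\end{enumerate}
\end{theorem}

\subsection{Parities and cuts}
Over a graph or a tournament, an injective tuple is a Boolean vector indexed by pairs. We consider the clone $\cC$ of all Boolean functions that preserve the resulting relations. Suppose that $\neq$ is invariant and that $\cC$ contains no constant, semilattice or majority operation. Then no polymorphism can be used to flip a single pair. We deduce that every polymorphism is affine up to switching (Proposition~\ref{prop:switch}). Switching does not affect the parity of a four-cycle, so the polymorphisms act on this parity. This one action replaces the theory of smooth approximations.

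Over $(\Q;<)$ we look at the cuts of a tuple, that is, its initial segments. Evaluating one binary polymorphism at a few explicit points shows that, unless betweenness is invariant, cuts can be realized independently of each other (Lemma~\ref{lem:cuts}). This gives the structure needed for the algorithm directly.

Several ideas are borrowed. The Boolean encoding and the contraction of forced equalities come from~\cite{BP15a}; see also~\cite{BG23,MNP23}. Studying a function on and between the orbits over finitely many constants goes back to Thomas~\cite{Tho91} and to~\cite{BP14}. Lemma~\ref{lem:inj} is known, and we shorten the propagation argument of~\cite{BP15a,MP24}. The correctness proof in Proposition~\ref{prop:alg} adapts the autarky principle from SAT solving~\cite{MS85}. Two devices in Lemma~\ref{lem:canon} appear in~\cite{MP24}: changing an order on one pair, and simulating tournaments by linear orders. The latter is credited there in part to Barto; compare~\cite{McG53}. In Section~\ref{sect:temp}, the two hard relations, the operations on tuples, Lemma~\ref{lem:minsets} and the free-set algorithms are due to Bodirsky and K\'ara~\cite{BK10a,BK10b}, and the formulation by Boolean queries is from~\cite{MP24}. Other algorithms for the tractable temporal templates are given in~\cite{Mot25,RS26}.

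\subsection{Outline}
Section~\ref{sect:prelims} fixes the notation and states the results we quote. Section~\ref{sect:par} establishes the action on parities. Section~\ref{sect:graphs} treats the tournament and the graphs, and Section~\ref{sect:temp} the rationals.

\section{Preliminaries}\label{sect:prelims}

\subsection{CSPs}
Let $\sA$ be a first-order reduct of one of the homogeneous structures $\sB$ in Theorem~\ref{thm:main}, with domain $A$. A relation $R\subseteq A^W$, with $W$ finite, is \emph{invariant} if all polymorphisms of $\sA$ preserve it. Invariant relations are unions of $\Aut(\sB)$-orbits, and they are closed under primitive positive definitions. For finite $W\subseteq A^n$, the restrictions of the $n$-ary polymorphisms to $W$ form an invariant relation.

In our algorithms a constraint is an invariant relation on a set of variables of bounded size. Only finitely many such relations exist, and each is stored as a list of orbits. An instance is rejected as soon as a constraint becomes empty.

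By \emph{compactness} we mean the usual application of K\H{o}nig's lemma, which is available because $\Aut(\sB)$ has finitely many orbits on each $A^W$.

\subsection{Universal algebra}
A \emph{clone homomorphism} preserves arities, projections and composition. A \emph{minion homomorphism} need only preserve arities and composition with projections. Such a map into a Boolean clone is \emph{uniformly continuous} if, for every $n$, the image of an $n$-ary function is determined by its values on a fixed finite set.

The \emph{Schaefer operations} are $\wedge$, $\vee$, the majority $\maj$, and the minority $x+y+z$ on $\Z$. We use the following facts.

\begin{enumerate}
\item[(F1)] \cite{BOP18} For an $\omega$-categorical template $\sA$, a uniformly continuous minion homomorphism $\Pol(\sA)\to\Proj$ makes $\CSP(\sA)$ NP-hard. The existence of such a map is invariant under homomorphic equivalence.
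\item[(F2)] \cite{Pos41} A Boolean clone without constants, $\wedge$, $\vee$ and $\maj$ consists of affine functions, each depending on an odd number of arguments. This number is always one if the clone also omits the minority. The idempotent polymorphisms of the not-all-equal relation, and those of the one-in-three relation, are projections.
\item[(F3)] \cite{Sch78} A finite set of Boolean relations preserved by a common Schaefer operation has a CSP in P, even with constants.
\end{enumerate}

For our templates $\CSP(\sA)$ is in NP, since one can guess the orbit of a solution.

An operation $f$ is \emph{cyclic} if $f(x_1,\dots,x_m)=f(x_2,\dots,x_m,x_1)$. It is a \emph{WNU} if $f(y,x,\dots,x)=\dots=f(x,\dots,x,y)$. The prefix \emph{pseudo} means that the identities hold after each term is composed with a suitable self-embedding of $\sB$. A template has \emph{bounded width} if some level of the local consistency algorithm solves its CSP~\cite{FV99}.

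\subsection{Model theory}
The structure $\sA$ is a \emph{model-complete core} if on every finite set each endomorphism agrees with an automorphism.

From now until Section~\ref{sect:temp}, $\sB$ is the random tournament, the random graph or some $\sH_r$. For $a\neq b$, the \emph{colour} $\chi(a,b)\in\Z$ is $1$ if there is an edge or arc from $a$ to $b$, and $0$ otherwise. A pair thus has one of the three \emph{types} $=$, $0$, $1$. An operation is \emph{canonical with respect to $\sB$} if it acts on these types.

Fix a linear order $<$ such that $(\sB,<)$ is homogeneous and embeds every finite substructure of $\sB$ with every ordering. Then automorphisms of $\sB$ can put the entries of an injective tuple into any order. The structure $(\sB,<)$ is Ramsey~\cite{NR83}, which has the following consequence.

\begin{enumerate}
\item[(F4)] \cite{BPT13}, \cite[Corollary~6]{BP16} Let $f\in\Pol(\sA)$ be $n$-ary and $S\subseteq A$ finite. Some $f'\in\Pol(\sA)$ agrees with $f$ on $S^n$ and is \emph{canonical over $S$}: the type of $(f'(u),f'(v))$ depends only on the orbits of the pairs $(u_i,v_i)$ under the pointwise stabilizer of $S$ in $\Aut(\sB,<)$. If $f$ is injective, then $f'$ can be chosen injective.
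\end{enumerate}

Points $u,v\in A^n$ are \emph{apart} if they differ in every coordinate. In that case $\chi(u,v)\in\Z^n$ is taken coordinatewise. We write $u<v$ if $u_i<v_i$ for all $i$.

\section{Parities}\label{sect:par}

\subsection{The Boolean clone}
The \emph{pattern} of an injective tuple $a\in A^W$ is the colouring $(u,v)\mapsto\chi(a_u,a_v)$ of the pairs of distinct elements of $W$. For an invariant relation $R$, let $\hR$ be the set of patterns of its injective tuples. Once $W$ is linearly ordered, a pattern is a Boolean vector indexed by the increasing pairs.

Let $\cC$ be the clone of all Boolean functions that preserve $\hR$ for every invariant $R\subseteq A^W$ and every order on $W$. The order is irrelevant for graphs. It is also irrelevant for the tournament when the function commutes with negation.

For a set $D$ of unordered pairs, $y+D$ is obtained from the pattern $y$ by changing the colours of the pairs in $D$. \emph{Switching} at $u$ changes all pairs that contain $u$. For a tuple $x=(x_1,\dots,x_n)$ of patterns we write $x(u,v)=(x_1(u,v),\dots,x_n(u,v))$.

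\subsection{Flips}
\begin{lemma}\label{lem:flip}
Suppose that $\cC$ contains neither a constant nor $\wedge$ nor $\vee$. Below, $R\subseteq A^W$ ranges over all invariant relations, $x$ over $\hR^{\,n}$, and $u,v$ over $W$.
\begin{enumerate}
\item[(a)] There is no $t\in\Z^n$ such that $x(u,v)=t$ always implies $x_1+\{uv\}\in\hR$.
\item[(b)] If $G\colon\Z^n\to\Z$ is such that always $x_1+\{uz: G(x(u,z))=1\}\in\hR$, then $G$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $t\in\Z^n$ and $y,y'\in\hR$, \emph{substituting along $t$} will mean setting $x_i=y$ if $t_i=t_1$, and $x_i=y'$ otherwise.

(a) Suppose that $t$ exists. If $y(u,v)=t_1\neq y'(u,v)$, then substituting along $t$ gives $y+\{uv\}\in\hR$. Do this successively for all such increasing pairs. The result is $y\vee y'$ if $t_1=0$, and $y\wedge y'$ if $t_1=1$. So $\vee$ or $\wedge$ lies in $\cC$, a contradiction.

(b) First take all $x_i$ equal. If $G(0,\dots,0)\neq G(1,\dots,1)$, the operation gives every pair $(u,z)$ the colour $G(0,\dots,0)$. Applying it at all $u\in W$ in decreasing order shows that $\cC$ contains a constant. Hence the two values agree. If both are $1$, then all $\hR$ are closed under switching, and we may replace $G$ by $G+1$. So assume that both are $0$, and suppose for contradiction that $G(t)=1$ for some $t$.

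Let $y*_uy'\in\hR$ be the result of the operation at $u$ after substituting along $t$. It arises from $y$ by flipping some of the pairs $uz$ on which $y$ and $y'$ differ. Whether such a pair is flipped depends only on $y(u,z)$, and it is flipped if $y(u,z)=t_1$.

Now let $y(u,v)=t_1\neq y'(u,v)$, and put $y''=y*_uy'$. All pairs on which $y$ and $y''$ differ contain $u$, and $uv$ is one of them. If $\sB$ is a graph, then $y*_vy''=y+\{uv\}$. If $\sB$ is the tournament and $uz$ is another such pair, then $y''(z,u)=y(u,z)$, so $y''*_zy=y''+\{uz\}$. Undoing these other flips one at a time, we again reach $y+\{uv\}$. In both cases $y+\{uv\}\in\hR$, which contradicts (a) for the tuple $(t_1,t_1+1)$.
\end{proof}

\subsection{Polymorphisms are affine up to switching}
\begin{proposition}\label{prop:switch}
Suppose that $\neq$ is invariant and that $\cC$ contains no constant and none of $\wedge,\vee,\maj$. Let $f\in\Pol(\sA)$ be $n$-ary and let $S\subseteq A$ be finite. Then there are $L\in\cC$ and $\sigma\colon S^n\to\Z$ such that, whenever $u,v\in S^n$ are apart,
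\[
\chi(f(u),f(v))=L(\chi(u,v))+\sigma(u)+\sigma(v).
\]
\end{proposition}
\begin{proof}
By (F4) we may assume that $f$ is canonical over $S$. Let $\Omega$ be the set of points of $A^n$ whose coordinates all lie above $S$. Let $T\subseteq S^n\cup\Omega$ be empty, a single point, or two points that are apart. Define
\[
N(T)=\bigl\{z\in\Omega:\ z>u\text{ for all }u\in T,\ \ \chi(s,z_i)=0\text{ for all $i$ and all }s\in S\setminus\{u_i:u\in T\}\bigr\}.
\]
A map $W\to A^n$ \emph{places} $x\in\hR^{\,n}$ if its $i$-th coordinate has pattern $x_i$ for every $i$. Suppose that $|T|$ elements of $W$ have been sent to the points of $T$, with the colours prescribed by $x$. Then we can complete this to a placement that sends the rest of $W$ to a chain in $N(T)$, in any prescribed order. This follows from the homogeneity and universality of $(\sB,<)$. In $\sH_r$ no forbidden clique arises, because all pairs not prescribed by $x$ or already present are non-edges.

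\emph{The defect.} By canonicity there is a Boolean function $L$ with $\chi(f(z),f(z'))=L(\chi(z,z'))$ for all $z<z'$ in $N(\emptyset)$. Placing patterns in $N(\emptyset)$ shows that $L\in\cC$. By (F2), $L$ is affine and depends on an odd number of arguments, which we may assume to include the first. In particular $L$ commutes with negation. Hence
\[
\delta(u,v)=\chi(f(u),f(v))+L(\chi(u,v))
\]
is a symmetric function of points that are apart.

Let $x\in\hR^{\,n}$ be placed, and let $D$ consist of the pairs on which $\delta=1$. Applying $f$ shows that $L(x)+D\in\hR$. Applying $L$ once more gives
\begin{equation}\label{eq:defect}
x_1+D=L\bigl(L(x)+D,x_2,\dots,x_n\bigr)\in\hR .
\end{equation}

For $u\in S^n\cup\Omega$ put $\sigma(u)=\delta(u,z)$, where $z\in N(u)$ satisfies $\chi(u,z)=(0,\dots,0)$. By canonicity this is independent of $z$, and it depends only on the orbits of the $u_i$ over $S$. Note that such a $z$ lies in $N(\emptyset)$, and that $\sigma$ vanishes on $N(\emptyset)$.

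Call a pair $u,v$ \emph{good} if $\delta(u,v)=\sigma(u)+\sigma(v)$. Call a point $u$ \emph{settled} if $\sigma(u)=0$ or all relations $\hR$ are closed under switching. We must show that the pairs in $S^n$ are good, and we do so with two rules.

\emph{Star rule. If all points of $N(u)$ are settled and all pairs $z<z'$ in $N(u)$ are good, then $u$ is settled and all pairs $u,z$ with $z\in N(u)$ are good.}

By canonicity, $\delta(u,z)+\sigma(z)=G(\chi(u,z))$ on $N(u)$ for some Boolean function $G$, and $G(0,\dots,0)=\sigma(u)$. Place $x\in\hR^{\,n}$ with any chosen element at $u$ and the others on a chain in $N(u)$. Take the pattern~\eqref{eq:defect} and switch at the points $z$ of the chain with $\sigma(z)=1$. The result is $x_1+\{uz:G(\chi(u,z))=1\}$, and it lies in $\hR$. By Lemma~\ref{lem:flip}(b), $G$ is constant with value $\sigma(u)$. If this value is $1$, we have just shown that all $\hR$ are closed under switching.

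\emph{Edge rule. Let $u,v$ be apart. If $u$, $v$ and all points of $N(u,v)$ are settled, and the pairs $u,z$ and $v,z$ and $z,z'$ are good for all $z<z'$ in $N(u,v)$, then $u,v$ is good.}

Suppose not, and put $t=\chi(u,v)$. Whenever $x\in\hR^{\,n}$ has value $t$ on a pair, place that pair at $u,v$ and the other elements on a chain in $N(u,v)$. Take the pattern~\eqref{eq:defect} and switch at the placed points where $\sigma=1$. The result is $x_1+\{uv\}\in\hR$, contradicting Lemma~\ref{lem:flip}(a).

We now apply the rules five times.
\begin{enumerate}
\item The star rule applies to every $u\in\Omega$, since $N(u)\subseteq N(\emptyset)$.
\item The edge rule applies to $u,v\in\Omega$ by (1), since $N(u,v)=N(u)\cap N(v)$.
\item The star rule applies to every $u\in S^n$ by (1) and (2).
\item The edge rule applies to $u\in S^n$ and $v\in\Omega$ by (1)--(3), since $N(u,v)\subseteq N(u)$.
\item The edge rule applies to $u,v\in S^n$ by (1)--(4).\qedhere
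\end{enumerate}
\end{proof}

The \emph{parity} of an injective quadruple $a$ is $\chi(a_1,a_2)+\chi(a_2,a_3)+\chi(a_3,a_4)+\chi(a_4,a_1)$.

\begin{corollary}\label{cor:parity}
Under the hypotheses of Proposition~\ref{prop:switch}, $\Pol(\sA)$ acts on parities by idempotent linear functions, and this action is a uniformly continuous clone homomorphism. If $\cC$ does not contain the minority, the action is by projections.
\end{corollary}
\begin{proof}
Fix one quadruple of each parity, and let $S$ contain their entries. Sum the identity of Proposition~\ref{prop:switch} around a four-cycle. The values of $\sigma$ and the constant term of $L$ cancel. So on quadruples from $S$, the polymorphism $f$ acts on parities by the linear part of $L$. This linear part is determined by the values of $f$ on the two fixed quadruples. It is therefore independent of $S$, and it depends uniformly continuously on $f$. The remaining claims follow from (F2).
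\end{proof}

\section{The Random Tournament and Homogeneous Graphs}\label{sect:graphs}

\subsection{The P/NP dichotomy}
Together with (F1), the next theorem gives Theorem~\ref{thm:main} for the tournament and the graphs.

\begin{theorem}\label{thm:graphs}
If the template $\sA$ is a first-order reduct of\/ $\sB$, then $\Pol(\sA)$ has a uniformly continuous minion homomorphism to $\Proj$, or $\CSP(\sA)$ is in P.
\end{theorem}
\begin{proof}
If every non-empty relation of $\sA$ contains a constant tuple, the CSP is trivial. Otherwise Lemma~\ref{lem:neq} below and (F1) allow us to assume that $\neq$ is invariant. If $\sA$ has no injective binary polymorphism, Lemma~\ref{lem:inj} provides the homomorphism. If $\cC$ contains neither a constant nor a Schaefer operation, Corollary~\ref{cor:parity} provides it. In the remaining case $\CSP(\sA)$ is in P by Proposition~\ref{prop:alg}.
\end{proof}

\subsubsection{Disequality}
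\begin{lemma}\label{lem:neq}
If all endomorphisms of $\sA$ are injective, then $\neq$ is invariant. In general, either every non-empty relation of $\sA$ contains a constant tuple, or $\sA$ is homomorphically equivalent to a first-order reduct of\/ $\sB$ or of the random tournament whose endomorphisms are all injective.
\end{lemma}
\begin{proof}
The images of a pair of colour $c$ under all endomorphisms form an invariant relation. If the endomorphisms are injective, this relation is either $\neq$ or the set of pairs of colour $c$. If both colours are invariant, then $\exists z\,(\chi(x,z)=1\wedge\chi(y,z)=0)$ defines $\neq$. This proves the first statement.

Call a colour \emph{collapsible} if some endomorphism identifies a pair of that colour. We may assume that at least one colour is collapsible. By homogeneity and repeated composition, every finite set is mapped by an endomorphism onto a set without pairs of a collapsible colour. If both colours are collapsible, that set is a point, and the first alternative holds. This settles the tournament, where the two directions of a pair have different colours.

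Let now $\sB$ be a graph with exactly one collapsible colour $c$. If $\sB=\sH_r$ and $c=0$, then every finite subgraph is mapped onto a clique without collapsing an edge, so it is $(r-1)$-colourable. This is false, since triangle-free graphs can have arbitrarily large chromatic number~\cite{Myc55}. In all other cases $\sB$ has an infinite subset $I$ whose pairs all have colour $1-c$. Every finite substructure of $\sA$ maps homomorphically into $\sA[I]$, and by compactness so does $\sA$. All permutations of $I$ preserve $\sA[I]$. Hence $\sA[I]$ is isomorphic to a first-order reduct of the tournament, a case we have settled.
\end{proof}

\subsubsection{Binary injections}
\begin{lemma}\label{lem:inj}
Suppose that $\neq$ is invariant and that $\sA$ has no injective binary polymorphism. Then every polymorphism is an injective function of one of its arguments. Sending it to the corresponding projection is a uniformly continuous clone homomorphism to $\Proj$.
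\end{lemma}
\begin{proof}
By compactness there is a finite $S$ such that no binary polymorphism is injective on $S^2$. Consider the invariant relation of all restrictions to $S^2$. Each disequality between two of its coordinates is satisfied by a projection, but they cannot all be satisfied together. Take a minimal unsatisfiable set of them, and impose all but two of its members. We obtain an invariant relation $R$, coordinates $p,p',q,q'$ and tuples $s,t\in R$ such that
\[
a_p=a_{p'}\ \text{ or }\ a_q=a_{q'}\quad\text{for all }a\in R,\qquad s_p\neq s_{p'},\qquad t_q\neq t_{q'}.
\]
Thus $s_q=s_{q'}$ and $t_p=t_{p'}$. After exchanging $p$ with $p'$ or $q$ with $q'$ if necessary, we also have $s_p\neq s_q$ and $t_p\neq t_q$.

Let $f\in\Pol(\sA)$ be $n$-ary. Call a point of $A^n$ \emph{$i$-rigid} if every change of its $i$-th coordinate alone changes the value of $f$. Some point is $i$-rigid for some $i$. Otherwise we could change all coordinates, one after another, without changing the value, although $f$ preserves $\neq$. Fix such an $i$.

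Put an automorphic image of $s$ into the $i$-th argument of $f$, and automorphic images of $t$ into the others. Let $P,P',Q,Q'\in A^n$ be the points that appear at the coordinates $p,p',q,q'$. Then $P$ and $P'$ differ exactly in coordinate $i$, while $Q$ and $Q'$ differ exactly in the other coordinates. If $P$ is $i$-rigid, then $f(Q)=f(Q')$, because $f$ preserves $R$. It follows that $Q$ is $i$-rigid, since changing its $i$-th coordinate produces a point apart from $Q'$.

By homogeneity, $(P,Q)$ can be any pair of points with a certain fixed colour vector. For each colour, any two vertices of $\sB$ are joined by a walk of four steps of that colour, since paths and cycles of length at least four are triangle-free. Hence all points are $i$-rigid. Consequently $f(Q)=f(Q')$ whenever $Q_i=Q'_i$ and $\chi(Q_j,Q'_j)=\chi(t_q,t_{q'})$ for all $j\neq i$. Using such walks again, we see that $f$ depends only on its $i$-th argument. The index $i$ can be read off from the values of $f$ on $\{a,b\}^n$, for any fixed $a\neq b$.
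\end{proof}

\subsubsection{The algorithm}
Let $g$ be an injective binary polymorphism. By (F4) we may take it canonical over $\emptyset$. There are then Boolean functions $F$ and $H$ with
\begin{equation}\label{eq:FH}
\chi(g(u),g(v))=
\begin{cases}
F(\chi(u,v))&\text{if }u<v,\\
H(\chi(u_2,v_2))&\text{if }u_1=v_1\text{ and }u_2<v_2.
\end{cases}
\end{equation}
Applying $g$ to increasing tuples shows that $F\in\cC$. If $\cC$ has no constant, then $F$ is $\wedge$ or $\vee$, or depends on exactly one argument. Indeed, every other binary Boolean function generates a constant.

\begin{proposition}\label{prop:alg}
Suppose that $\neq$ is invariant, that the template $\sA$ has an injective binary polymorphism, and that $\cC$ contains a constant or a Schaefer operation. Then $\CSP(\sA)$ is in P.
\end{proposition}
\begin{proof}
If $\sB=\sH_r$, first add the full relation as a constraint on every set of $r$ variables. Then repeat the following round.
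\begin{enumerate}
\item As long as this changes something, intersect one constraint with the projection of another onto two variables that they share.
\item If a constraint forces two distinct variables to be equal, identify them and start a new round.
\item Otherwise every constraint $R$ contains an injective tuple, obtained by combining tuples with $g$. Order the variables, and let $\Phi$ be the Boolean instance on the increasing pairs whose constraints are the relations $\hR$. If $\Phi$ is satisfiable, accept.
\item For a set $P$ of pairs, obtain $\Phi_P$ by projecting every constraint of $\Phi$ onto its pairs in $P$. Find an inclusion-minimal $P$ such that $\Phi_P$ is unsatisfiable. Identify the two variables of some pair in $P$ and start a new round.
\end{enumerate}

If $\cC$ contains a constant, then $\Phi$ is always satisfiable. Otherwise all $\Phi_P$ can be solved in polynomial time by (F3), and a minimal $P$ is found by greedy deletion. It is non-empty because every $\hR$ is. Each round that does not end the algorithm removes a variable, so the running time is polynomial.

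A solution of $\Phi$ describes a graph or tournament on the variables, which is $K_r$-free when required. Any embedding of it into $\sB$ solves the instance. It remains to show that step~(4) loses no solution, and we may assume that $\cC$ has no constant.

Suppose that $F=\vee$; the case $F=\wedge$ is symmetric. Let a tuple $a$ in a constraint $R$ have colour $1$ on the pair $(x,y)$, and let $b\in R$ be injective. Move $a$ and $b$ by automorphisms so that $a_x<a_y$ and $b_x<b_y$. Then $g(a,b)$ is injective and has colour $1$ on $(x,y)$. So the join of all patterns in $\hR$, which lies in $\hR$, has colour $1$ on an increasing pair exactly when some tuple of $R$ does. By step~(1), this condition is the same for all constraints containing the pair. The joins therefore solve $\Phi$, and step~(4) is never reached.

Otherwise, after exchanging the arguments of $g$ if necessary, $F$ depends only on its first argument. Let $s$ be a solution of the instance, and let $D$ consist of the pairs in $P$ whose two variables have different values under $s$. We claim that $D=\emptyset$. If not, then $\Phi_{P\setminus D}$ has a solution $\beta$, by minimality.

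Choose an order $\prec$ of the variables along which $s$ is weakly increasing. For every constraint $R$, choose an injective $b\in R$ whose pattern agrees with $\beta$ on $P\setminus D$, and move it so that it increases along $\prec$. Then $g(s,b)\in R$ is injective. By~\eqref{eq:FH}, its colour on a pair $x\prec y$ from $P$ is $F(\chi(s_x,s_y),0)$ if the pair lies in $D$, and $H(\beta(x,y))$ otherwise. These colours do not depend on $R$. Hence they solve $\Phi_P$, a contradiction.
\end{proof}

\subsection{Bounded width}
This subsection is not needed for Theorem~\ref{thm:main}. Let $\sA$ be a model-complete core, so that $\neq$ is invariant by Lemma~\ref{lem:neq}.

If $\cC$ contains a constant, then all injective tuples of a given length lie in one orbit of $\Aut(\sA)$. Each $\hR$ is then empty or consists of all patterns, and $\wedge\in\cC$. For the tournament, reversing the order shows that $\wedge\in\cC$ if and only if $\vee\in\cC$, and in that case $\maj\in\cC$.

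\begin{lemma}\label{lem:canon}
Suppose that the model-complete core $\sA$ has an injective binary polymorphism and that $\cC$ contains a Schaefer operation. Then $\sA$ has an injective binary polymorphism that is canonical with respect to $\sB$.
\end{lemma}
\begin{proof}
Take $g$ and $F$ as in~\eqref{eq:FH}. Let $S\subseteq A$ be finite, and let $R$ be the relation of restrictions of binary polymorphisms to $S^2$. For linear orders $o_1,o_2$ on $S$, let $y(o_1,o_2)\in\hR$ be the pattern of $g(\alpha_1x_1,\alpha_2x_2)$, where $\alpha_i\in\Aut(\sB)$ arranges $S$ in the order $o_i$. Its colour on $(u,v)$ is a fixed function of the types of the pairs $(u_i,v_i)$ and of their orientations in $o_i$. By compactness it suffices to find a pattern in $\hR$ whose colours are a fixed function of the types alone.

If $\sB$ is a graph and $\cC$ contains $\wedge$ or $\vee$, take the meet or the join of all $y(o_1,o_2)$.

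If $\sB$ is a graph and $\cC$ contains neither, then $\cC$ has no constant, and we may assume that $F$ depends exactly on its first argument. We show that $g$ itself works. Since colours are symmetric, the order could matter only if, for some $t$, the colour assigned by $g$ to pairs with $u_1<v_1$, $u_2>v_2$ and $\chi(u,v)=t$ differed from $F(t)$. Let $R'$ be invariant and let $x\in\widehat{R'}^{\,2}$ have value $t$ on a pair $(u,v)$. Realize $x_1$ in an order in which $v$ immediately follows $u$, and $x_2$ in the same order with $u$ and $v$ exchanged. Applying $g$ gives $F(x)+\{uv\}\in\widehat{R'}$. Applying $F$ again gives $x_1+\{uv\}\in\widehat{R'}$, contrary to Lemma~\ref{lem:flip}(a).

If $\sB$ is the tournament, then $\cC$ contains the majority or the minority. The same fixed function defines $y(o_1,o_2)$ for arbitrary tournaments $o_1,o_2$ on $S$. Each colour depends on at most one arc of $o_1$ and one arc of $o_2$. Hence $y$ commutes with majority and minority in each argument separately.

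Under either operation, the linear orders generate all tournaments on $S$. For the majority, this is because any arcs on two distinct pairs extend to a linear order, and relations closed under $\maj$ are determined by their binary projections~\cite{BaP75}. For the minority, it is because two linear orders can differ in exactly one prescribed pair. Treating $o_1$ first and then $o_2$, we get $y(o_1,o_2)\in\hR$ for all tournaments $o_1,o_2$. Now take both to be the tournament that $\sB$ induces on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Call the action of an injective canonical polymorphism on $\{=,0,1\}$ a \emph{behaviour}. Let $h_1,\dots,h_k$ be behaviours of equal arity, and let $M\in\cC$ be $k$-ary, commuting with negation if $\sB$ is the tournament. Then $M(h_1,\dots,h_k)$, with value $=$ on the input $(=,\dots,=)$, is again a behaviour. This holds on finite sets by the definition of $\cC$, and then globally by compactness. A cyclic or WNU behaviour belongs to a pseudo-cyclic or pseudo-WNU polymorphism, by~\cite[Lemma~3]{BP16}.

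Under the hypotheses of Lemma~\ref{lem:canon} there is a binary behaviour $h$, and nesting it gives behaviours of all arities. If $\sB$ is a graph and $\wedge$ or $\vee$ lies in $\cC$, then the meet or join of the cyclic shifts of an $m$-ary behaviour is cyclic, and hence a WNU. Otherwise, applying the majority or the minority to the three shifts of a ternary behaviour gives a cyclic behaviour $w_3$. If $\maj\in\cC$, define recursively
\[
w_{m+1}=\maj(h_1,h_2,h_3),\qquad h_i=h\bigl(x_i,\,w_m(x_1,\dots,x_{i-1},x_{i+1},\dots,x_{m+1})\bigr).
\]
Suppose that $w_m$ is a WNU, and consider an input with one entry $b$ and all other entries $a$. At least two of the $h_i$ take the value $h(a,w_m(b,a,\dots,a))$. So $w_{m+1}$ is a WNU.

(i) If the hypotheses of Lemma~\ref{lem:canon} hold, we have found a ternary cyclic behaviour. If they fail, Lemma~\ref{lem:inj} or Corollary~\ref{cor:parity} gives the clone homomorphism. The alternatives exclude each other because no ternary projection is cyclic.

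(ii) Suppose that $\sA$ has an injective binary polymorphism and that $\cC$ contains $\wedge$, $\vee$ or $\maj$. Then we have found canonical pseudo-WNU polymorphisms of all arities $m\geq3$. For reducts of finitely bounded homogeneous structures, these imply bounded width, by~\cite{BM18} combined with~\cite{BK14}. So all three conditions hold.

Otherwise $\Pol(\sA)$ acts by idempotent linear functions over $\Z$, either on the equality of pairs (Lemma~\ref{lem:inj}) or on parities (Corollary~\ref{cor:parity}). A uniformly continuous clone homomorphism to these functions rules out bounded width~\cite{BP15b,FV99,LZ07}. Moreover, a $4$-ary pseudo-WNU would act as a linear function with four equal coefficients of sum $1$, which is impossible in $\Z$. So all three conditions fail.
\end{proof}

\section{Temporal CSPs}\label{sect:temp}
The following theorem and (F1) complete the proof of Theorem~\ref{thm:main}.

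\begin{theorem}\label{thm:Q}
If the template $\sA$ is a first-order expansion of $(\Q;<)$, then $\Pol(\sA)$ has a uniformly continuous minion homomorphism to $\Proj$, or $\CSP(\sA)$ is in P.
\end{theorem}

We use only that $<$ is invariant, and this remains true for the mirror image of $\sA$ under $x\mapsto-x$. To \emph{place} a tuple now means to move it by an automorphism of $(\Q;<)$. Points of $\Q^2$ are compared coordinatewise. Let
\[
\Betw=\{(x,u,y):x<u<y\text{ or }y<u<x\},\qquad \Min=\{(x,u,y):u=\min(x,y),\ x\neq y\}.
\]
Each of these relations consists of two orbits. If it is not invariant, some binary polymorphism therefore violates it on any chosen representatives of the two orbits. To see this, absorb automorphisms into the arguments of a violating polymorphism.

\begin{lemma}\label{lem:hard}
If $\Betw$ or $\Min$ is invariant, then $\Pol(\sA)$ has a uniformly continuous minion homomorphism to $\Proj$.
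\end{lemma}
\begin{proof}
Let $T$ be the invariant relation. The formula $T(x,0,y)$ defines a complete bipartite graph. Its sides are $\Q_{<0}$ and $\Q_{>0}$ for $\Betw$, and $\{0\}$ and $\Q_{>0}$ for $\Min$. For $f\in\Pol(\sA)$, the polymorphism $f-f(0,\dots,0)$ preserves this graph. It thus acts on the two sides, by an idempotent Boolean function $\xi(f)$.

For vertices $x,y,z$ of the graph, consider the formula $\exists u\,(T(x,u,y)\wedge T(u,0,z))$. The triples of sides on which it can be satisfied form the not-all-equal relation for $\Betw$, and the one-in-three relation for $\Min$. By (F2), $\xi(f)$ is a projection. The map $\xi$ is a minion homomorphism, and $\xi(f)$ is determined by the values of $f$ on $\{-1,0,1\}^n$.
\end{proof}

A \emph{cut} of $a\in\Q^W$ is a set $K\subseteq W$ with $a_i<a_j$ for all $i\in K$ and $j\notin K$. A cut of a relation is a cut of one of its tuples. A common cut of $a$ and $b$ is also a cut of $h(a,b)$, for every binary polymorphism $h$.

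\begin{lemma}\label{lem:cuts}
Suppose that $\Betw$ is not invariant. After possibly replacing $\sA$ by its mirror image, every invariant relation $R$ has the following properties.
\begin{enumerate}
\item[(a)] The union of two cuts of $R$ is a cut of $R$.
\item[(b)] Every non-empty chain of cuts of $R$ consists of cuts of a single tuple of $R$.
\item[(c)] If $a,b\in R$ and $K$ is a cut of $a$, then some tuple of $R$ has among its cuts all cuts of $a$ contained in $K$, and all sets $K\cup L$ where $L$ is a cut of $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=(-2,2)$, $q=(0,0)$ and $r=(2,-2)$. There is a binary polymorphism $h$ such that $h(q)$ is not strictly between $h(p)$ and $h(r)$. Up to mirroring, $h(q)\geq h(p)$ and $h(q)\geq h(r)$.

(a) Let $K$ and $L$ be cuts of $a$ and $b$ in $R$. Place $a$ below $-2$ on $K$ and inside $(0,2)$ elsewhere, and place $b$ likewise with respect to $L$. Then $(a_i,b_i)<p$ on $K$, $(a_i,b_i)<r$ on $L$, and $(a_i,b_i)>q$ elsewhere. So $K\cup L$ is a cut of $h(a,b)$.

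(b) Call four points $(u,u',v,v')$ a \emph{frame} if $u<u'$, $v<v'$, $u'_1<v_1$ and $v'_2<u_2$. We claim that for some frame, one of the intervals $[h(u),h(u')]$ and $[h(v),h(v')]$ contains the other. If not, then for every frame the numbers $h(u)-h(v)$ and $h(u')-h(v')$ are non-zero and have the same sign. The four frames
\[
(p,(-1,3),q,(3,1)),\quad(p,(-1,3),r,(3,1)),\quad(p,(1,3),r,(3,-1)),\quad(q,(1,3),r,(3,-1))
\]
then show that $h(p)-h(q)$, $h(p)-h(r)$ and $h(q)-h(r)$ are non-zero and have the same sign. This contradicts the choice of $h$. After exchanging the arguments of $h$ if necessary, we thus have a frame with
\[
h(u)\leq h(v)<h(v')\leq h(u').
\]

Let $K_1\subset\dots\subset K_m$ be cuts of $R$, with $m\geq2$. By induction, some $a\in R$ has the cuts $K_1,\dots,K_{m-1}$, and some $b\in R$ has the cuts $K_2,\dots,K_m$. Place $a$ below $u_1$ on $K_1$ and inside $(v_1,v'_1)$ elsewhere. Place $b$ inside $(v_2,v'_2)$ on $K_m$ and above $u'_2$ elsewhere. The point $(a_i,b_i)$ is then below $u$ on $K_1$, between $v$ and $v'$ on $K_m\setminus K_1$, and above $u'$ elsewhere. Hence $h(a,b)$ has the cuts $K_1$ and $K_m$. It also has the common cuts $K_2,\dots,K_{m-1}$.

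(c) The sets in question form a chain, so (a) and (b) apply.
\end{proof}

It remains to deal with ties. We define two operations on tuples, up to order type. The tuple $\lex(a,b)$ is ordered by $a$, with ties broken by $b$. The tuple $a\diamond b$ attains its minimum exactly on $\argmin a$, and is ordered like $b$ elsewhere.

\begin{lemma}\label{lem:ties}
If the conclusion of Lemma~\ref{lem:cuts} holds, then all invariant relations are closed under $\lex$, or all are closed under $\diamond$.
\end{lemma}
\begin{proof}
Suppose that some $k$-ary invariant relation is not closed under $\lex$. Then no binary polymorphism orders a $k\times k$ grid column by column while being increasing on all columns, or decreasing on all columns. For the decreasing case, note that $\lex(a,b)=\lex(a,-\lex(a,-b))$. The same holds for rows.

For every $m$ there is $\rho(m)\geq m$ with the following property. Every rational-valued function on a $\rho(m)\times\rho(m)$ grid has an $m\times m$ subgrid whose columns are all constant, all increasing or all decreasing. Indeed, apply Ramsey's theorem to each column and the pigeonhole principle to the set of columns.

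Let $m\geq k$ and $N=\rho(\rho(m))$, and consider a grid with $2N$ columns and $N$ rows. Apply Lemma~\ref{lem:cuts}(c) to the relation of restrictions of binary polymorphisms to this grid, with $a,b$ the two projections and $K$ the left half. We obtain a polymorphism $g$ that orders the left half column by column, and puts the right half above it, ordered row by row.

The left half has a $\rho(m)\times\rho(m)$ subgrid whose columns are constant, because the two other outcomes are excluded. Let $x_0$ be one of its columns and $Y$ its set of rows. In the same way, the right half has a subgrid $X\times Y'$ with $Y'\subseteq Y$ and $|X|=|Y'|=m$ whose rows are constant.

Let $a,b$ be tuples of length at most $m$. Place $a$ with its minimum at $x_0$ and its other entries in $X$, and place $b$ in $Y'$. Then $g(a,b)$ has the order type of $a\diamond b$. Since $m$ was arbitrary, all invariant relations are closed under $\diamond$.
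\end{proof}

For an invariant relation $R$, let $M(R)=\{\argmin a:a\in R\}\cup\{\emptyset\}$, viewed as a Boolean relation.

\begin{lemma}\label{lem:minsets}
Suppose that all invariant relations are closed under $\lex$, or that all are closed under $\diamond$ and $\Min$ is not invariant. Then one of intersection, union and symmetric difference preserves all $M(R)$.
\end{lemma}
\begin{proof}
Let $a,b\in R$, $K=\argmin a$ and $L=\argmin b$. If $K\cap L\neq\emptyset$, then $K\cap L=\argmin\lex(a,b)$. This settles the first case.

In the second case, choose a binary polymorphism $h$ with $(h(0,1),h(0,0),h(1,0))\notin\Min$. Let $\mu$ be the least of these three values. Place $a\diamond b$ at $0$ on $K$, at $1$ on $L\setminus K$, and above $1$ elsewhere. Place $b\diamond a$ in the same way, with $K$ and $L$ exchanged. Applying $h$ to these two tuples gives the values $h(0,0)$, $h(0,1)$ and $h(1,0)$ on $K\cap L$, $K\setminus L$ and $L\setminus K$ respectively. All other values exceed $h(0,0)$.

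So the union of those of the three sets that are assigned the value $\mu$ belongs to $M(R)$. By the choice of $h$, the selected sets are not exactly $K\cap L$ and one of the two differences. Hence the union is $K\cap L$, $K\cup L$, $K\triangle L$, $K\setminus L$ or $L\setminus K$, where the choice depends only on $h$. Finally, closure under set difference implies closure under intersection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
By Lemma~\ref{lem:hard} we may assume that $\Betw$ is not invariant. After the mirroring in Lemma~\ref{lem:cuts}, we may likewise assume that $\Min$ is not invariant. Then Lemmas~\ref{lem:cuts}--\ref{lem:minsets} apply.

Consider an instance with variable set $V$. For $U\subseteq V$, write $R_U$ for the projection of a constraint $R$ onto its variables in $U$. A non-empty set $F\subseteq U$ is \emph{free in $U$} if, for every constraint $R$, the variables of $R$ in $F$ form a member of $M(R_U)$. By Lemma~\ref{lem:minsets} and (F3), we can decide in polynomial time whether a given set contains a set free in $U$. Greedy deletion then finds an inclusion-minimal free set, if there is one.

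Start with $U_1=V$. As long as $U_i\neq\emptyset$, choose a minimal set $F_i$ free in $U_i$, and put $U_{i+1}=U_i\setminus F_i$. If no free set exists, reject. This is correct, because the variables on which a solution is smallest within $U_i$ form a free set. Otherwise, let $s$ assign the value $i$ to the variables in $F_i$.

Suppose that all invariant relations are closed under $\diamond$, or that all $F_i$ are singletons. We show by downward induction on $i$ that $s$ satisfies $R_{U_i}$ for every constraint $R$, so that we may accept. We can assume that $F_i$ contains a variable of $R$. By induction, some $b\in R_{U_i}$ agrees with $s$ on $U_{i+1}$. By freeness, some $a\in R_{U_i}$ is smallest exactly on the variables of $R$ in $F_i$. On the variables of $R_{U_i}$, the tuple $a\diamond b$ has the order type of $s$, which settles the first case. In the second case $s$ is injective, and the tuple given by Lemma~\ref{lem:cuts}(c) with $K=F_i$ has this order type.

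In the remaining case, all invariant relations are closed under $\lex$ and some $F_i$ is not a singleton. Let $t$ be any solution, and let $F'\subseteq F_i$ be the set on which $t$ is smallest within $F_i$. For a constraint $R$ with a variable in $F'$, choose $a$ as above. Then $\lex(a,t)\in R_{U_i}$ is smallest exactly on the variables of $R$ in $F'$. So $F'$ is free in $U_i$, and $F'=F_i$ by minimality. Thus every solution is constant on $F_i$. We identify the variables of $F_i$ and start again, which happens fewer than $|V|$ times.
\end{proof}

\begin{thebibliography}{BMPP19}

\bibitem[BaP75]{BaP75} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.} 143, 1975.

\bibitem[BG23]{BG23} M.~Bodirsky and S.~Guzm\'an-Pro. Forbidden tournaments and the orientation completion problem. arXiv:2309.08327.

\bibitem[BK10a]{BK10a} M.~Bodirsky and J.~K\'ara. The complexity of temporal constraint satisfaction problems. \emph{J. ACM} 57(2), 2010.

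\bibitem[BK10b]{BK10b} M.~Bodirsky and J.~K\'ara. A fast algorithm and Datalog inexpressibility for temporal reasoning. \emph{ACM Trans. Comput. Log.} 11(3), 2010.

\bibitem[BK14]{BK14} L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{J. ACM} 61(1), 2014.

\bibitem[BM18]{BM18} M.~Bodirsky and A.~Mottet. A dichotomy for first-order reducts of unary structures. \emph{Log. Methods Comput. Sci.} 14(2), 2018.

\bibitem[BMPP19]{BMPP19} M.~Bodirsky, B.~Martin, M.~Pinsker, and A.~Pongr\'acz. Constraint satisfaction problems for reducts of homogeneous graphs. \emph{SIAM J. Comput.} 48(4), 2019.

\bibitem[BOP18]{BOP18} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of reflections. \emph{Israel J. Math.} 223(1), 2018.

\bibitem[BP14]{BP14} M.~Bodirsky and M.~Pinsker. Minimal functions on the random graph. \emph{Israel J. Math.} 200(1), 2014.

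\bibitem[BP15a]{BP15a} M.~Bodirsky and M.~Pinsker. Schaefer's theorem for graphs. \emph{J. ACM} 62(3), 2015.

\bibitem[BP15b]{BP15b} M.~Bodirsky and M.~Pinsker. Topological Birkhoff. \emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem[BP16]{BP16} M.~Bodirsky and M.~Pinsker. Canonical functions: a proof via topological dynamics. arXiv:1610.09660.

\bibitem[BPP21]{BPP21} M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz. Projective clone homomorphisms. \emph{J. Symb. Log.} 86(1), 2021.

\bibitem[BPT13]{BPT13} M.~Bodirsky, M.~Pinsker, and T.~Tsankov. Decidability of definability. \emph{J. Symb. Log.} 78(4), 2013.

\bibitem[Bul17]{Bul17} A.~A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{FOCS}, 2017.

\bibitem[FV99]{FV99} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM J. Comput.} 28, 1999.

\bibitem[LZ07]{LZ07} B.~Larose and L.~Z\'adori. Bounded width problems and algebras. \emph{Algebra Universalis} 56, 2007.

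\bibitem[McG53]{McG53} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica} 21, 1953.

\bibitem[MNP23]{MNP23} A.~Mottet, T.~Nagy, and M.~Pinsker. An order out of nowhere: a new algorithm for infinite-domain CSPs. arXiv:2301.12977.

\bibitem[Mot25]{Mot25} A.~Mottet. Algebraic and algorithmic synergies between promise and infinite-domain CSPs. arXiv:2501.13740.

\bibitem[MP24]{MP24} A.~Mottet and M.~Pinsker. Smooth approximations: an algebraic approach to CSPs over finitely bounded homogeneous structures. \emph{J. ACM} 71(5), 2024. Preprint version: Smooth approximations and CSPs over finitely bounded homogeneous structures, arXiv:2011.03978.

\bibitem[MS85]{MS85} B.~Monien and E.~Speckenmeyer. Solving satisfiability in less than $2^n$ steps. \emph{Discrete Appl. Math.} 10, 1985.

\bibitem[Myc55]{Myc55} J.~Mycielski. Sur le coloriage des graphes. \emph{Colloq. Math.} 3, 1955.

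\bibitem[NR83]{NR83} J.~Ne\v{s}et\v{r}il and V.~R\"odl. Ramsey classes of set systems. \emph{J. Combin. Theory Ser. A} 34(2), 1983.

\bibitem[Pos41]{Pos41} E.~L. Post. \emph{The two-valued iterative systems of mathematical logic}. Ann. of Math. Stud. 5, 1941.

\bibitem[RS26]{RS26} J.~Rydval and C.~Spiess. Sampling as a reduction between constraint satisfaction problems. arXiv:2612.39370.

\bibitem[Sch78]{Sch78} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[Tho91]{Tho91} S.~Thomas. Reducts of the random graph. \emph{J. Symb. Log.} 56(1), 1991.

\bibitem[Zhu20]{Zhu20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5), 2020.

\end{thebibliography}
\end{document}
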